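\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\argmin}{argmin}

\title{A Short Convergence Proof for\\ Approximate Bilevel Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Franceschi, Frasconi, Salzo, Grazzi and Pontil, which justifies replacing the inner problem of a bilevel program by $T$ steps of an iterative method. Earlier proofs first study how the exact inner problem depends on the outer variable. We show that this part of the argument can be omitted: it suffices to evaluate all the approximate solutions under one fixed approximate objective. The proof takes a few lines and uses no auxiliary lemma. It also leads to the removal of three hypotheses: continuity of the inner objective, boundedness of its minimizers, and Lipschitz continuity of the outer objective.
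\end{abstract}

\section{Introduction}\label{sec:intro}

In hyperparameter optimization and meta-learning, a configuration is judged by the model obtained from training with it. One minimization problem is thus nested in another. The inner problem can rarely be solved exactly, so gradient-based methods run a training algorithm for $T$ steps and differentiate through the run \citep{domke,maclaurin}. The main theorem of \citet[Theorem~3.2]{ffsgp} says that this approximation is consistent. As $T$ grows, the optimal values of the truncated problems tend to the exact one, and cluster points of their solutions solve the exact problem.

The proofs of this result and of its extensions that we know follow two strategies. The \emph{solution-map strategy} starts by showing that the inner minimizer depends continuously on the outer variable. \citet{ffsgp} do this with a cluster-point argument in the spirit of the maximum theorem \citep{berge}, and then prove a separate stability theorem for minimizers, which they attribute to \citet{dz}. Continuity of the solution map also underlies the treatment of unique inner minimizers in \citet{liu20} and the multilevel extension of \citet{sato}. The \emph{value-function strategy} \citep[Theorem~1]{liu21} instead extracts a cluster point of the inner iterates, and shows that it solves the inner problem by using upper semicontinuity of the inner optimal value. Both strategies pass to the limit inside the inner problem.

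Our contribution is a proof that never looks at the inner problem. The only regularity needed is already present in the truncated objectives, which are continuous by construction. We freeze one horizon $S$, evaluate its objective at the solutions obtained for all other horizons $T$, and let first $T$ and then $S$ tend to infinity. Table~\ref{tab:compare} shows which steps disappear.

\begin{table}[t]
\centering
\caption{Ingredients of three proofs, in the notation of Sec.~\ref{sec:setting}.}
\label{tab:compare}
\small
\begin{tabular}{p{.25\textwidth}p{.22\textwidth}p{.24\textwidth}p{.13\textwidth}}
\toprule
 & \citet{ffsgp} & \citet{liu21} & This paper\\
\midrule
Preliminary result on the inner problem & continuity of $\lambda\mapsto w_\lambda$ & semicontinuity of $\lambda\mapsto\min L_\lambda$ & none\\
Cluster points in the inner variable & yes & yes & no\\
Nested subsequences & yes & yes & no\\
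Convergence of values & by contradiction & by contradiction & direct\\
\bottomrule
\end{tabular}
\end{table}

The two devices we use are classical. Bounding a difference of infima by a uniform distance is standard in stochastic programming \citep[Sec.~5.1]{sdr}. Freezing an index is how one proves that uniform limits preserve continuity \citep[Theorems~7.11 and~7.12]{rudin}. The abstract principle obtained by combining them is contained in the theory of epi-convergence \citep[Chapter~7]{rw}. We invoke none of these results and claim no new principle of analysis. What we have not seen elsewhere is the observation that they make the study of the inner problem unnecessary for this theorem.

Sec.~\ref{sec:setting} fixes the setting, Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:variants} compares the proof with the alternatives.

\section{The Bilevel Setting}\label{sec:setting}

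We keep the notation of \citet{ffsgp}. Let $\Lambda\subset\R^m$ be nonempty, let $E:\R^d\times\Lambda\to\R$ be the \emph{outer objective}, and let $L_\lambda:\R^d\to\R$, $\lambda\in\Lambda$, be the \emph{inner objectives}. Throughout, each $L_\lambda$ has exactly one minimizer $w_\lambda$. The exact problem is
\begin{equation}\label{eq:exact}
\min_{\lambda\in\Lambda} f(\lambda),\qquad f(\lambda)=E(w_\lambda,\lambda).
\end{equation}
An algorithm for the inner problem is given by maps $\Phi_0:\R^m\to\R^d$ and $\Phi_t:\R^d\times\R^m\to\R^d$, $t\ge1$, which generate the iterates
\begin{equation}\label{eq:dyn}
w_{0,\lambda}=\Phi_0(\lambda),\qquad w_{t,\lambda}=\Phi_t(w_{t-1,\lambda},\lambda).
\end{equation}
Stopping at the horizon $T$ gives the approximate problem
\begin{equation}\label{eq:approx}
\min_{\lambda\in\Lambda} f_T(\lambda),\qquad f_T(\lambda)=E(w_{T,\lambda},\lambda).
\end{equation}
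In \citet[Sec.~2.3]{ffsgp} the maps $\Phi_t$, $t\ge 0$, are smooth by definition. We only ask that they be continuous. Infima and minimizers of $f$ and $f_T$ are always taken over $\Lambda$.

\section{Convergence of the Approximate Problems}\label{sec:results}

The hypotheses of \citet{ffsgp}, with their original numbering, are as follows:
\begin{enumerate}
\item[(i)] the set $\Lambda$ is compact;
\item[(ii)] $E$ is continuous on $\R^d\times\Lambda$;
\item[(iii)] $L_\lambda(w)$ is continuous in $(w,\lambda)$, and the minimizer $w_\lambda$ is unique;
\item[(iv)] $\sup_{\lambda\in\Lambda}\|w_\lambda\|<\infty$;
\item[(v)] for some $\nu>0$, $|E(w,\lambda)-E(w',\lambda)|\le\nu\|w-w'\|$ for all $w,w',\lambda$;
\item[(vi)] $\delta_T:=\sup_{\lambda\in\Lambda}\|w_{T,\lambda}-w_\lambda\|\to0$ as $T\to\infty$.
\end{enumerate}

\begin{theorem}[Convergence; \citealp{ffsgp}]\label{thm:main}
Assume {\rm(i)--(vi)}. Then:
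\begin{enumerate}
\item[{\rm(a)}] $\inf f_T\to\inf f$;
\item[{\rm(b)}] any sequence of points $\lambda_T\in\argmin f_T$ has a convergent subsequence, and the limit of each of its convergent subsequences lies in $\argmin f$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} Given in Appendix~\ref{app:proofs}.

\medskip
The proof uses neither (iv) nor the continuity in (iii). It uses (v) only once, and a short additional argument dispenses with that too.

\begin{corollary}[Fewer assumptions]\label{cor:fewer}
In the setting of Sec.~\ref{sec:setting}, assumptions {\rm(i)}, {\rm(ii)} and {\rm(vi)} suffice for {\rm(a)}, for {\rm(b)}, and for the existence of a solution of \eqref{eq:exact}.
\end{corollary}
\noindent\textbf{Proof.} Given in Appendix~\ref{app:proofs}.

\begin{remark}
Because (a) is proved directly, it comes with the usual rate. Under the assumptions of Theorem~\ref{thm:main}, inequality \eqref{eq:sandwich} below gives
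\[
|\inf f_T-\inf f|\le\nu\delta_T,\qquad
f(\lambda_T)\le\inf f_T+\nu\delta_T\le\inf f+2\nu\delta_T .
\]
\end{remark}

\begin{example}
Take the inner objective of \citet[Example~3.4]{ffsgp} with a squared validation loss,
\[
L_H(w)=\|y-XHw\|^2+\rho\|w\|^2,\qquad E(w,H)=\|y'-X'Hw\|^2,
\]
where $\rho>0$ and the matrix $H$ ranges over a compact set $\Lambda$. If $X'H\ne0$ for some $H\in\Lambda$, then (v) fails on $\R^d$. The Hessians of the quadratics $L_H$ lie between $2\rho I$ and $MI$ for some $M$, and $\rho\|w_H\|^2\le L_H(0)=\|y\|^2$. Gradient descent from $0$ with step $1/M$ therefore has $\delta_T\le(1-2\rho/M)^T\|y\|/\sqrt\rho$, and Corollary~\ref{cor:fewer} applies.
\end{example}

\section{On Other Routes to the Theorem}\label{sec:variants}

The original proof has three parts: continuity of $\lambda\mapsto w_\lambda$ and hence of $f$, a stability theorem that uses the continuity of $f$, and a Lipschitz estimate. The first part appears in the proof of the existence theorem of \citet{ffsgp}, and their convergence proof depends on it. We keep the Lipschitz estimate, delete the first part, and replace the second by two inequalities.

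One can also shorten the original proof by substituting the textbook stability argument of \citet{sdr}. This gives (a) directly, as we do. For (b), however, that argument assumes that $f$ is continuous, so by itself it leaves the first part in place. The route through \citet{rw} converts uniform convergence into epi-convergence and then applies a theorem on minimization under epi-convergence. It is brief only when both results are left as citations.

The argument of \citet{liu21} is longer, but it also handles inner problems with several minimizers. Our comparison with it concerns Theorem~\ref{thm:main} only.

Finally, one may ask whether we gain brevity by exploiting an assumption that the theorem could do without, namely the continuity of the dynamics. That assumption belongs to the original setting, so no strength is lost. Even so, Appendix~\ref{app:disc} shows in a few more lines that (i)--(vi) imply (a) and (b) for arbitrary maps $\Phi_t$.

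\section{Conclusions}

The consistency of the approximate bilevel problems follows from two facts: each truncated objective is continuous, and the truncation error vanishes uniformly. No sensitivity analysis of the inner problem is required. In applications, the inner objective enters only when one checks uniqueness and assumption (vi). The argument concerns global solutions. Convergence of stationary points is a different question, which requires control of the derivatives of the iterates.

\appendix

\section{Proofs for Sec.~\ref{sec:results}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon_T=\sup_\Lambda|f_T-f|$. By (v) and (vi), $\varepsilon_T\le\nu\delta_T\to0$; we consider only indices for which it is finite. Taking infima in
\begin{equation}\label{eq:sandwich}
f-\varepsilon_T\le f_T\le f+\varepsilon_T
\end{equation}
proves (a).

By (i), $(\lambda_T)$ has a convergent subsequence. Take any such subsequence, with limit $\bar\lambda\in\Lambda$, and fix a horizon $S$. Applying \eqref{eq:sandwich} for $S$ and for $T$ gives
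\[
f_S(\lambda_T)\le f(\lambda_T)+\varepsilon_S\le\inf f_T+\varepsilon_T+\varepsilon_S .
\]
The function $f_S$ is continuous, being composed of the continuous maps $\Phi_0,\dots,\Phi_S$ and $E$. Letting $T\to\infty$ along the subsequence and using (a), we get
\[
f_S(\bar\lambda)\le\inf f+\varepsilon_S .
\]
Letting $S\to\infty$ gives $f(\bar\lambda)\le\inf f$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fewer}]
Choose $S$ with $\delta_T\le1$ for all $T\ge S$. The continuous function $\lambda\mapsto\|w_{S,\lambda}\|$ has a maximum $R$ on $\Lambda$. Hence all the points $w_\lambda$ and $w_{T,\lambda}$, $T\ge S$, lie in the closed ball $B$ of radius $R+2$ about the origin. Since $E$ is uniformly continuous on the compact set $B\times\Lambda$, (vi) gives $\varepsilon_T\to0$. The rest of the preceding proof applies unchanged. Each $f_T$ is continuous on $\Lambda$ and so has a minimizer, and then (b) produces a minimizer of $f$.
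\end{proof}

\section{Discontinuous Dynamics}\label{app:disc}

This appendix is not needed for Theorem~\ref{thm:main}. Assume (i)--(vi), but let the maps $\Phi_t$ be arbitrary. The proofs of \eqref{eq:sandwich}, of (a), and of the existence of a convergent subsequence did not use their continuity. For the remaining claim we use the closed-graph argument familiar from existence proofs in bilevel programming. The set
\[
G=\{(w_\lambda,\lambda):\lambda\in\Lambda\}
 =\bigcap_{u\in\R^d}\{(w,\lambda)\in\R^d\times\Lambda: L_\lambda(w)\le L_\lambda(u)\}
\]
is closed and bounded by (i), (iii) and (iv). For $c>\inf f$, the set $\{f\le c\}$ is the projection on $\Lambda$ of the compact set $G\cap\{E\le c\}$, so it is closed. It contains $\lambda_T$ for all large $T$, because $f(\lambda_T)\le\inf f_T+\varepsilon_T\to\inf f$. It therefore contains $\bar\lambda$. As $c>\inf f$ was arbitrary, $\bar\lambda\in\argmin f$. Since $E$ attains its minimum on $G$, this also recovers the existence theorem of \citet[Theorem~3.1]{ffsgp} under (i)--(iv) alone.

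Continuity cannot be dropped from both the dynamics and the inner objective. Let $\Lambda=[0,1]$, $E(w,\lambda)=w$ and $L_\lambda(w)=(w-g(\lambda))^2$, where $g(0)=1$, $g(1)=0$, and $g(\lambda)=\lambda$ otherwise. For $T\ge2$ let $w_{T,\lambda}=g(\lambda)$, except that $w_{T,1/T}=0$. Then $\delta_T=1/T$, and all of (i)--(vi) hold except the continuity in (iii). The points $\lambda_T=1/T$ minimize $f_T$ and tend to $0$, yet $f(0)=1>0=\inf f$.

\end{document}
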